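\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LD}{\mathcal{L}}

\title{Observable polynomial realizations of first-order\\ input-output equations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ODE model is observable if its state can be recovered from its input and output. Falkensteiner, Ovchinnikov and Sendra proved that a first-order equation in one input and one output that has a polynomial realization also has an observable polynomial realization. We give a short, self-contained proof over any field of characteristic zero, based on a commutator identity and a trace computation. The same proof produces such a realization over any subfield containing the coefficients of the equation. This recovers their theorem on polynomial realizations with identifiable parameters, without its hypothesis that a rational realization over the subfield exists.
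\end{abstract}

\section{Introduction}

Many ODE models, called realizations, share the same input-output (IO) equation. For fitting data, one prefers a realization whose states are observable and whose coefficients are identifiable. When the given model is polynomial, one would like the new model to be polynomial too.

Rational realizations of first-order IO-equations were studied in~\cite{PP}, and it was shown in~\cite{FPS} that they can be made observable. The polynomial case is the main theorem of Falkensteiner, Ovchinnikov and Sendra~\cite[Theorem~2]{FOS}: \emph{a first-order IO-equation with a polynomial realization has an observable polynomial realization.} Their proof takes two theorems from~\cite{FPS}: an observable rational realization exists, and every other realization arises from it by a substitution free of the input. The denominators are then removed using a lemma on their dependence on the input, a polynomiality criterion of Manocha and Canny, a M\"obius transformation and a coprimality lemma. They also show~\cite[Theorem~3]{FOS} that a polynomial realization can be chosen over the field $\FF$ of IO-identifiable functions, provided that a rational realization over $\FF$ exists.

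We prove both theorems by one argument, which also makes the last proviso unnecessary. Let $A$ be the ring of polynomials in the state that can be expressed rationally, over $\FF$, in the input $u$, the output and their derivatives. A commutator identity shows that the output and the derivatives of all elements of $A$ lie in $A[u]$. A trace computation shows that $A=\FF[z]$ for some $z$, and this $z$ is the new state. No intermediate rational realization is built, so there are no denominators to remove. We use only textbook facts on field extensions, integrality and valuations~\cite{Lang}. In particular, we assume neither L\"uroth's theorem nor any result on parametrizations of curves.

Both steps have predecessors. That coefficients with respect to the input are observable goes back to Wang and Sontag~\cite{WS} for input-affine systems; see also~\cite[Lemma~3.3]{PP}. Demin, Pogudin and Rackauckas~\cite[Proposition~4.7]{DPR} prove it for all rational systems, by shifting a high derivative of the input, Pad\'e approximation and induction on the order. The structure of $A$ is given by a theorem of Cohn~\cite{Cohn}, generalized in~\cite{Zaks,Eakin,AHE}; for the related question of optimal fields for polynomial curves, see~\cite{ARS,SV}. Combining~\cite[Proposition~4.7]{DPR} with Cohn's theorem would also yield~\cite[Theorem~2]{FOS}, although we have not seen this recorded. Our contribution is the reduction to these two facts, together with a direct proof of each in a few lines and in a form that controls the field of coefficients.

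Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:main} contains the whole proof of the main theorem (Theorem~\ref{thm:main}), for a realization defined over a finite extension of $\FF$. In Section~\ref{sec:ident}, we pass to arbitrary extensions (Theorem~\ref{thm:ident}) and, for finite ones, compute the new state by division with remainder. Equations of higher order are not considered.

\section{Preliminaries}\label{sec:prel}

Throughout, $\FF\subseteq\KK$ are fields of characteristic zero, and $\KK\langle u\rangle=\KK(u,u',u'',\ldots)$. We consider systems
\begin{equation}\label{eq:sigma}
\Sigma=\begin{cases}x'=f(x,u),\\ y=g(x,u),\end{cases}\qquad f,g\in\KK[x,u].
\end{equation}
As in~\cite[Section~3.1]{FOS}, there is one input, one output and one state. Several states are treated in Remark~\ref{rem:states}.

\begin{definition}[Lie derivative]
The \emph{Lie derivative} of $\Sigma$ is the $\KK$-linear derivation
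\[
\LD=f\,\partial_x+\sum_{i\ge0}u^{(i+1)}\,\partial_{u^{(i)}}
\]
of the field $\KK\langle u\rangle(x)$.
\end{definition}

\begin{definition}[Polynomial realizations]\label{def:real}
Let $F\in\KK[u,u',y,y']$ be of \emph{first order}, that is, let $y'$ occur in $F$. The system $\Sigma$ is a \emph{polynomial realization} of $F$ over $\KK$ if $g$ depends on $x$, the polynomial $F$ is irreducible over $\overline{\KK}$, and
\begin{equation}\label{eq:io}
F(u,u',g,\LD g)=0.
\end{equation}
\end{definition}

This is the usual notion. The IO-equation of $\Sigma$ is the irreducible relation between input and output that has least order in $y$ (see~\cite[Section~2.2]{PP}), and there is no relation of order zero exactly when $g$ depends on $x$. The IO-equation is the same over $\KK$ and over $\overline{\KK}$, since every relation over $\overline{\KK}$ is a linear combination of relations over $\KK$.

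\begin{definition}[Observability]
The system $\Sigma$ is \emph{observable} if $x\in\overline{\KK}\langle u\rangle(g,\LD g)$, that is, if the parametrization $(g,\LD g)$ of the curve $F=0$ is proper.
\end{definition}

\section{Observable polynomial realizations}\label{sec:main}

We prove one lemma on subrings of $\KK[x]$ and one on the input, and then combine them.

\subsection{Technical preparation: subrings of a polynomial ring}

The following statement is known (see~\cite{Cohn} for $\FF=\KK$ and~\cite{AHE} in general). We prove it by averaging, as one does with the Reynolds operator in invariant theory.

\begin{lemma}\label{lem:subring}
Let $\KK/\FF$ be finite, and let $A$ be a subring of $\KK[x]$ that is integrally closed in its field of fractions and satisfies $A\cap\KK=\FF$. If $z$ is a non-constant element of $A$ of least degree, then $A=\FF[z]$.
\end{lemma}

\begin{proof}
The ring $\KK[x]$ is a finite module over $\FF[z]\subseteq A$. So it is integral over $A$, and $\KK(x)$ has finite degree $d$ over the field of fractions $Q$ of $A$. Consider the normalized trace $\tau=\frac1d\sum_\sigma\sigma$, where $\sigma$ runs over the $Q$-embeddings of $\KK(x)$ into $\overline{\KK(x)}$. It is $A$-linear and fixes $A$. Its values on $\KK[x]$ lie in $Q$ and are integral over $A$, so $\tau(\KK[x])\subseteq A$.

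We claim that $\deg\tau(r)\le\deg r$ for $r\in\KK[x]$. Extend the valuation $-\deg$ to $\overline{\KK(x)}$. The non-zero elements of $\sigma(\KK)$ are algebraic over $\FF$, so they have degree $0$. As $\sigma(z)=z$ has positive degree, so does $\sigma(x)$, and hence $\deg\sigma(r)=\deg r\cdot\deg\sigma(x)$. Taking $r=z$ gives $\deg\sigma(x)=1$, and the claim follows.

Now expand $a\in A$ in base $z$, say $a=\sum_i r_iz^i$ with $r_i\in\KK[x]$ and $\deg r_i<\deg z$. Then
\[
a=\tau(a)=\sum_i\tau(r_i)\,z^i .
\]
Each $\tau(r_i)$ lies in $A$ and has smaller degree than $z$, so it lies in $A\cap\KK=\FF$.
\end{proof}

\subsection{Technical result: separating the input}

For $\FF=\KK$, part~(a) below is trivial and part~(b) is a special case of~\cite[Proposition~4.7]{DPR}. The commutator identity in our proof is familiar from the calculus of variations.

\begin{lemma}\label{lem:input}
Let $\Sigma$ be a polynomial realization over $\KK$ of a first-order $F\in\FF[u,u',y,y']$. Put
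\[
E=\FF\langle u\rangle(g,\LD g),\qquad A=E\cap\KK[x].
\]
Then
\begin{enumerate}
\item[\textup{(a)}] $A\cap\KK=\FF$;
\item[\textup{(b)}] $\LD E\subseteq E$ and $E\cap\KK[x,u]=A[u]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $g$ depends on $x$, the elements $g,u,u',\ldots$ are algebraically independent over $\KK$. By Gauss's lemma, $F(u,u',g,T)$ is therefore, up to a factor, the minimal polynomial of $\LD g$ both over $\KK\langle u\rangle(g)$ and over $\FF\langle u\rangle(g)$.

(a) Write $c\in A\cap\KK$ as $P(\LD g)$ with $P\in\FF\langle u\rangle(g)[T]$ and $\deg P<\deg_{y'}F$. By minimality, $P-c$ is the zero polynomial. Hence $c\in\FF\langle u\rangle(g)\cap\KK=\FF$.

(b) Let $\delta$ be either $\LD$ or $\partial_{u'}$. Then $\delta$ sends $g,u,u',\ldots$ into $E$. Applying $\delta$ to~\eqref{eq:io} and dividing by $(\partial_{y'}F)(u,u',g,\LD g)\neq0$ shows that $\delta(\LD g)\in E$ as well. So $E$ is stable under $\LD$ and $\partial_{u'}$, and hence under
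\[
\partial_{u'}\circ\LD-\LD\circ\partial_{u'}=\partial_u .
\]
This identity holds because $u'$ occurs in the coefficients of $\LD$ only in the term $u'\partial_u$. Now let $h=h_0+\dots+h_mu^m\in E$ with $h_j\in\KK[x]$. Then $h_m=\partial_u^mh/m!\in E$. Subtracting $h_mu^m$ and repeating, we find that every $h_j$ lies in $A$. The inclusion $A[u]\subseteq E\cap\KK[x,u]$ is clear.
\end{proof}

\subsection{Main theorem}

The case $\FF=\KK$ of the following theorem, with $\KK$ any field containing the coefficients of $F$ and of the given realization, is~\cite[Theorem~2]{FOS}.

\begin{theorem}\label{thm:main}
Let $F\in\FF[u,u',y,y']$ be of first order, and let $\Sigma$ be a polynomial realization of $F$ over a finite extension $\KK$ of $\FF$. Then $F$ has an observable polynomial realization over $\FF$ whose state is a polynomial in the state of $\Sigma$.
\end{theorem}

\begin{proof}
Let $E$ and $A$ be as in Lemma~\ref{lem:input}. The ring $A$ is integrally closed, being the intersection of a field with the integrally closed ring $\KK[x]$. By Lemma~\ref{lem:input}, we have $A\cap\KK=\FF$ and $g\in A[u]$, so $A$ contains a non-constant polynomial. Lemma~\ref{lem:subring} gives $A=\FF[z]$ with $z$ non-constant.

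By Lemma~\ref{lem:input}(b), both $\LD z=f\,\partial_xz$ and $g$ lie in $E\cap\KK[x,u]=\FF[z,u]$. Write $\LD z=p(z,u)$ and $g=q(z,u)$, and set
\[
\Sigma_0=\begin{cases}z'=p(z,u),\\ y=q(z,u).\end{cases}
\]
The Lie derivative of $\Sigma_0$ is the restriction of $\LD$ to $\FF\langle u\rangle(z)$. So the output of $\Sigma_0$ and its derivative are again $g$ and $\LD g$, and $\Sigma_0$ realizes $F$. It is observable because $z\in E$.
\end{proof}

\begin{remark}[Several states]\label{rem:states}
Theorem~\ref{thm:main} remains true if the given realization of the first-order equation $F$ has states $\mathbf{x}=(x_1,\ldots,x_n)$. Read $f\partial_x$ as $\sum_jf_j\partial_{x_j}$. The only step that changes is the proof that $A=E\cap\KK[\mathbf{x}]$ has the form $\FF[z]$, for which we reduce the number of variables (cf.~\cite{Eakin}).

Choose a non-constant $a\in A$, and let $\rho\colon\KK[\mathbf{x}]\to\KK[t]$ be the restriction to a line on which $a$ is not constant. Let $0\ne b\in A$. As $E$ has transcendence degree one over $\FF\langle u\rangle$, the elements $a,b$ are algebraically dependent over $\FF\langle u\rangle$. They are free of $u,u',\ldots$, so they are dependent over $\FF$. After dividing by a power of $b$, we obtain $\sum_ic_i(a)\,b^i=0$ with $c_i\in\FF[T]$ and $c_0\ne0$. Since $c_0(\rho(a))\neq0$, we have $\rho(b)\ne0$. Thus $\rho$ is injective on $A$. Consequently, if $\rho(b)\in\KK$, then $b$ is algebraic over $\FF$, and so $b\in A\cap\KK=\FF$. Lemma~\ref{lem:subring} now applies to $\rho(A)\cong A$.
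\end{remark}

\section{Realizations with identifiable coefficients}\label{sec:ident}

For a model with parameters $\mathbf{c}$, take $\KK=\CC(\mathbf{c})$ and scale $F$ so that one of its coefficients is $1$. The coefficients of $F$ then generate over $\CC$ the field $\FF$ of IO-identifiable functions. The extension $\KK/\FF$ is finite only if all parameters are locally IO-identifiable, so we now remove this assumption.

\subsection{Arbitrary field extensions}

As in~\cite[Section~4.2]{FOS}, we specialize the coefficients. The specialization need not preserve observability, since Theorem~\ref{thm:main} restores it.

\begin{theorem}\label{thm:ident}
If a first-order $F\in\FF[u,u',y,y']$ has a polynomial realization over some extension of $\FF$, then it has an observable polynomial realization over $\FF$.
\end{theorem}

\begin{proof}
Let~\eqref{eq:sigma} be the given realization. Let $R$ be the $\FF$-algebra generated by the coefficients of $f$ and $g$ and by the inverse of one non-zero coefficient of $\partial_xg$. For a maximal ideal $\mathfrak{m}$ of $R$, the field $R/\mathfrak{m}$ is finite over $\FF$ by the Nullstellensatz. Reduction modulo $\mathfrak m$ leaves $F$ unchanged and preserves both the identity~\eqref{eq:io} and the dependence of $g$ on $x$. So $F$ has a polynomial realization over $R/\mathfrak{m}$, and Theorem~\ref{thm:main} applies.
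\end{proof}

By Remark~\ref{rem:states}, the same proof works when the given realization has several states. Theorem~\ref{thm:ident} contains~\cite[Theorem~3]{FOS}, which assumes in addition that $F$ has a rational realization over $\FF$.

\subsection{Finding the new state}

Let $\Sigma$ be as in Theorem~\ref{thm:main}, with one state and $\KK/\FF$ finite. A generator of $A=\FF[z]$ can be found without knowing $F$ or $\FF$, by a procedure of Euclidean type (compare~\cite{Binder} for generators of subfields of $\KK(x)$).

\begin{enumerate}
\item Let $S\subset\KK[x]$ be the set of coefficients of $g$ and $\LD g$ with respect to $u,u'$. Choose a non-constant $w\in S$.
\item Expand every element of $S$ as $\sum_ir_iw^i$ with $r_i\in\KK[x]$ and $\deg r_i<\deg w$.
\item If some digit $r_i$ is not constant, replace $w$ by it and go to step~2. Otherwise, return $w$.
\end{enumerate}

The procedure stops because $\deg w$ decreases. We have $S\subset\FF[z]$, since $g,\LD g\in\FF[z,u,u']$. Moreover, $w$ stays in $\FF[z]$: the expansions in step~2 are unique and can be carried out inside $\FF[z]$. At the end, $g,\LD g\in\KK[w,u,u']$, so $z\in E\subseteq\KK\langle u\rangle(w)$. Hence $w$ has degree one in $z$, and $A=\FF[w]$.

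\begin{example}
Over $\KK=\CC(c)$, the system
\[
\Sigma=\begin{cases}x'=x(u+cx^2)/4,\\ y=x^4\end{cases}
\]
has $\LD g=ux^4+cx^6$ and realizes $F=(y'-uy)^2-c^2y^3$. Thus $\FF=\CC(c^2)$, the parameter $c$ is not IO-identifiable, and $x$ is not observable. Here $S=\{x^4,cx^6\}$. For $w=x^4$, the expansion $cx^6=(cx^2)\,w$ gives the digit $z=cx^2$, and in base $z$ all digits are constant. We obtain
\[
\Sigma_0=\begin{cases}z'=z(u+z)/2,\\ y=z^2/c^2.\end{cases}
\]
This system is defined over $\FF$, and it is observable since $z=y'/y-u$.
\end{example}

\end{document}
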